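# Worst-case analysis of the $(l_1,l_2,S^1,S^2)$-inequalities for uncapacitated lot-sizing with one-way substitution

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lot-sizing; Product substitution; Integrality gap; Convex hull; Dependent rounding

## Abstract

We study the uncapacitated lot-sizing problem with two items in which the first item may be used to meet the demand for the second. In the space of production and setup variables, Yaman's $(l_1,l_2,S^1,S^2)$-inequalities give the convex hull for two periods but not for three. We determine how far they can be from it. For any horizon, a point of her relaxation enters the convex hull when its setup variables are multiplied by $4/3$ and truncated at one, with production unchanged. The integrality gap of the equivalent facility location formulation is at most $4/3$ when the items have equal holding costs and the substitution cost is constant over time. The constant is best possible already for three periods. Under the same cost assumptions, if several items with their own demands can each substitute one low quality item, the supremum of the gap over all numbers of items is $e/(e-1)$. For two items with arbitrary nonnegative costs, the worst-case gap lies between $3/2$ and $1+1/\sqrt2$.

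## 1. Introduction

In the two-item uncapacitated lot-sizing problem with one-way substitution (*2ULS*), the demands for two items must be met on time over $n$ periods, and item 1 may be delivered in place of item 2. The objective is the sum of the production, holding, setup and substitution costs. We ask how weak the standard strong linear programming (LP) relaxation of this problem can be.

Balakrishnan and Geunes [1] give a dynamic program for lot-sizing with substitution that is polynomial for a fixed number of items. Hsu, Li and Xiao [9] show that one-way substitution with an arbitrary number of items is strongly NP-hard. Geunes [7] and Lang and Domschke [12] study formulations based on uncapacitated facility location (*UFL*) computationally.

For a single item, the *UFL* formulation has no integrality gap [11], and the $(l,S)$-inequalities give the convex hull [2]. Yaman [14] extends these inequalities to *2ULS* and shows that they give the projection of the LP relaxation of the *UFL* formulation. She proves that they suffice for two periods and lists fractional vertices for three. In her 1440 test instances, the LP bound is always within 0.6% of the optimum.

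We know of no worst-case analysis of this relaxation. A factor of 2 follows from the splitting argument that Gaur, Ibaraki and Krishnamurti [6] use for rectangle stabbing: assign each demand to an item that supplies at least half of it, double the fractional solution, and solve two single-item problems. With $m$ items this gives a factor of $m$. For geometric stabbing these factors cannot be improved in general [5], although Kovaleva and Spieksma [10] obtain $e/(e-1)$ for horizontal segments.

We obtain the following results. In the first two, the costs are *aligned* in the sense of Section 2. This holds when the items have equal holding costs and the substitution costs do not vary over time. It covers the setting of the polytope and of the experiments in [14].

1. For two items with aligned costs, the worst-case gap is exactly $4/3$ for every $n\ge3$. In the percentage measure of [14] this is 25%. The whole loss can be charged to the setups: if $(x,y)$ is in Yaman's relaxation, then $(x,\min\{1,\frac43y\})$ is in the convex hull.
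2. If each of $m-1$ items can substitute one low quality item and the costs are aligned, the worst-case gap lies between $1/(1-(1-1/m)^m)$ and $e/(e-1)$. Its supremum over $m$ is therefore $e/(e-1)$.
3. For two items with arbitrary nonnegative costs, the worst-case gap lies between $3/2$ and $1+1/\sqrt2$. We do not determine its exact value.

Comparing classes of inequalities by their worst-case effect on the bound follows Goemans [8]. Our upper bounds use dependent randomized rounding, which Bertsimas, Teo and Vohra [3] apply to single-item lot-sizing and Levi et al. [13] apply to the one-warehouse multiretailer problem. The new ingredient is a family of joint distributions that couples the items and can be maintained as the cheapest supply shifts from one item to another.

Section 2 gives the models and a three-period example. Section 3 develops the rounding procedure and treats aligned costs. Section 4 treats arbitrary costs, and Section 5 lists some open questions.

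## 2. The models and a three-period example

Let $T=\{1,\dots,n\}$ and $I=\{1,\dots,m\}$ with $m\ge2$. Each item $i<m$ can substitute item $m$, and no other substitution is allowed. The case $m=2$ is *2ULS*. For item $i$ and period $t$, we write $\bar p^i_t$, $h^i_t$, $q^i_t$ and $d^i_t$ for the unit production cost, unit holding cost, setup cost and demand. Delivering a unit of item $i<m$ in place of item $m$ in period $t$ costs $\bar c^i_t$, and we put $\bar c^m_t=0$. All data are nonnegative, and there is no initial or final stock.

A *setup* is a pair $f=(i,u)\in F=I\times T$, and its cost is $q_f=q^i_u$. The demand $d^j_t$ can be served from the setups in
$$F_{jt}=\{(j,u):u\le t\}\quad\text{if } j<m,\qquad F_{mt}=\{(i,u):i\in I,\ u\le t\}.$$
The unit cost $\gamma_{fjt}$ of serving it from $f=(i,u)$ is $\bar p^i_u+\sum_{l=u}^{t-1}h^i_l$, plus $\bar c^i_t$ if $i\ne j$. The *UFL* formulation is

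$$z=\min\ \sum_{f\in F}q_fy_f+C(v),\qquad C(v)=\sum_{j\in I}\sum_{t\in T}\sum_{f\in F_{jt}}\gamma_{fjt}v_{fjt},\tag{1}$$

$$\text{s.t.}\quad\sum_{f\in F_{jt}}v_{fjt}=d^j_t\qquad\forall j\in I,\ t\in T,\tag{2}$$

$$0\le v_{fjt}\le d^j_t\,y_f\qquad\forall j\in I,\ t\in T,\ f\in F_{jt},\tag{3}$$

$$y_f\in\{0,1\}\qquad\forall f\in F.\tag{4}$$

A solution of (2)–(4) is a *plan*. Some optimal plan serves each demand from a single setup. The LP relaxation replaces (4) by $0\le y_f\le1$ and has value $z_{LP}$. The *worst-case gap* of a class of instances is the supremum of $z/z_{LP}$ over its members with $z_{LP}>0$.

Following [14], let
$$p^i_u=\bar p^i_u+\sum_{l=u}^nh^i_l,\qquad c^i_t=\bar c^i_t+\sum_{l=t}^n(h^m_l-h^i_l).$$
For $f=(i,u)\in F_{jt}$ we then have
$$\gamma_{fjt}=p^i_u-\sum_{l=t}^nh^j_l\quad\text{if }j<m,\qquad\gamma_{fmt}=p^i_u+c^i_t-\sum_{l=t}^nh^m_l.\tag{5}$$
We call the costs *aligned* if, for each $i$, the number $c^i_t$ does not depend on $t$. The model without substitution variables in [14] is the case $m=2$ and $c^1_t=0$ for all $t$.

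For arbitrary costs, fix a total order $\prec$ on $F$ along which $p^i_u+c^i_1$ is nondecreasing. By (5), it has the following property.

**(O)** For every $j$ and $t$, the cost $\gamma_{fjt}$ is nondecreasing along $\prec$ on the setups of any one item in $F_{jt}$. If the costs are aligned, it is nondecreasing on all of $F_{jt}$.

Next, we recall the polytopes of [14]. Let $m=2$ and let all demands be positive. The production at setup $f=(i,u)$ is $x^i_u=\sum_{j,t}v_{fjt}$, and we also write $y^i_u$ for $y_f$. The *2ULS polytope* $P$ is the convex hull of the vectors $(x,y)$ of all plans. Let $Q$ be the set of vectors $(x,y)$ of all solutions of the LP relaxation, and put $D^i_{ut}=\sum_{l=u}^td^i_l$.

By [14, Theorem 5], with the equation $y^1_1=1$ made explicit, $Q$ is described by $x\ge0$, $y\le1$, $y^1_1=1$,
$$\sum_{t\in T}(x^1_t+x^2_t)=D^1_{1n}+D^2_{1n},\qquad x^1_t\le(D^1_{tn}+D^2_{tn})y^1_t,\qquad x^2_t\le D^2_{tn}y^2_t\quad\forall t\in T,$$
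and the $(l_1,l_2,S^1,S^2)$-inequalities
$$\sum_{t\in A^1\setminus S^1}(D^1_{tl_1}+D^2_{tl_2})y^1_t+\sum_{t\in A^2\setminus S^2}D^2_{tl_2}y^2_t+\sum_{t\in S^1}x^1_t+\sum_{t\in S^2}x^2_t\ge D^1_{1l_1}+D^2_{1l_2}.\tag{6}$$
Here $l_1,l_2\in T$, $l_2\le l_1$, $l_2<n$, $S^i\subseteq A^i=\{1,\dots,l_i\}$ and $1\in S^1$. We use this description only to interpret our results in terms of (6).

**Example 1.** Let $m=2$, $n=3$ and $N\ge1$. The holding and substitution costs are zero, and
$$\bar p^1=(N,1,0),\quad\bar p^2=(0,0,0),\quad d^1=(1,1,N^2),\quad d^2=(1,N^2,N^3).$$
The setup $(1,1)$ is free, and every other setup costs $N^3$.

We claim that every plan costs at least $2N^3$. This is clear if the plan has two paid setups. If it has none, serving $d^1_3$ and $d^2_2$ costs $N^3$ each. If it has exactly one, there are three cases.

- The paid setup belongs to item 2. Then serving $d^1_3$ costs $N^3$.
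- It is $(1,2)$. Then serving $d^2_3$ costs at least $N^3$.
- It is $(1,3)$. Then serving $d^2_2$ costs $N^3$.

Now take $y^1=(1,\frac12,\frac12)$ and $y^2=(\frac12,0,0)$, the setup vector of the first fractional vertex in [14, Appendix B]. Serve the three unit demands from $(1,1)$. Split $d^2_2$ equally between $(2,1)$ and $(1,2)$, split $d^1_3$ equally between $(1,2)$ and $(1,3)$, and split $d^2_3$ equally between $(2,1)$ and $(1,3)$. This gives $z_{LP}\le\frac32N^3+N^2+3N$. Hence $\liminf_{N\to\infty}z/z_{LP}\ge4/3$.

The example extends to any $n>3$ by appending periods with unit demands and zero costs.

## 3. Worst-case analysis for aligned costs

Let $\rho\ge1$, and let $(v,y)$ be feasible for the LP relaxation. A *$\rho$-rounding* of $(v,y)$ is a random plan that opens each setup $f$ with probability at most $\rho y_f$ and whose expected variable cost is at most $C(v)$. If a $\rho$-rounding exists, then
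$$z\le C(v)+\sum_{f\in F}q_f\min\{1,\rho y_f\}.\tag{7}$$

### 3.1. A rounding procedure

This subsection applies to arbitrary nonnegative costs. Fix $(v,y)$ and call $y_f$ the *weight* of $f$. Let $f_1,\dots,f_L$ be the setups of positive weight, sorted by period. For each item, add a *dummy* setup of weight 1 that follows all real setups in the order $\prec$. At *stage* $k\in\{0,\dots,L\}$, the setups *present* are the dummies and $f_1,\dots,f_k$.

The *stack* of item $i$ is formed by laying its present setups end to end, starting from 0 and in the order $\prec$. Each setup occupies a left-open, right-closed interval whose length is its weight. For $r\in(0,1]$, let $\varphi^k_i(r)$ be the setup at height $r$ in this stack at stage $k$.

Suppose that $f_k$ belongs to item $i$ and occupies $J=(s,s+y_{f_k}]$ at stage $k$. Its insertion leaves the other stacks unchanged. It moves the point at height $r$ of stack $i$ to height
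$$\sigma(r)=\begin{cases}r&\text{if }r\le s,\\ r+y_{f_k}&\text{if }r>s.\end{cases}$$

Consider a positive demand $d^j_t$, and let $k$ be the number of setups among $f_1,\dots,f_L$ with period at most $t$. For $\tau\ge0$, define
$$B_\tau=\{f\in F_{jt}:\gamma_{fjt}\le\tau\},$$
and let $b_i$ be the total weight of the setups of item $i$ in $B_\tau$. By (O), these setups fill exactly the segment $(0,b_i]$ of stack $i$ at stage $k$. We call any vector $b$ obtained in this way a *test vector of stage $k$*.

We write $|b|=\sum_ib_i$, and $r_{-i}$ for a vector $r$ without its $i$th coordinate. Densities on $(0,1]^m$ are taken to be zero elsewhere.

The procedure keeps a random pointer in each stack, with an open setup at or below every pointer that is not in a dummy. The next lemma says which joint distributions of the pointers can be maintained.

**Lemma 1.** *Let $g_0,\dots,g_L$ be probability densities on $(0,1]^m$ whose one-dimensional marginal densities are at most $\rho$. Suppose that for each $k\ge1$, with $i$ and $\sigma$ as above, there is a probability density $\tilde g_k$ on $(0,1]^m$ such that the following conditions hold.*

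i. *There are random vectors $R\le\tilde R$ with densities $g_{k-1}$ and $\tilde g_k$, respectively.*

ii. *For every $r_{-i}$, the functions $g_k(\cdot,r_{-i})$ and $\tilde g_k(\cdot,r_{-i})$ have the same integral, and $g_k(\sigma(r_i),r_{-i})\le\tilde g_k(r_i,r_{-i})$ for all $r_i\in(0,1]$.*

iii. *For every test vector $b$ of stage $k$, the integral $G_k(b)$ of $g_k$ over $\{r:r_j>b_j\ \forall j\in I\}$ is at most $(1-|b|)^+$.*

*Then $(v,y)$ has a $\rho$-rounding.*

**Proof.** We construct random vectors $R^k$ with densities $g_k$ and increasing random sets $Y_k\subseteq\{f_1,\dots,f_k\}$ with the following property.

$(*)$ For each $j\in I$, if $\varphi^k_j(R^k_j)$ is not a dummy, then $Y_k$ contains a setup $f\preceq\varphi^k_j(R^k_j)$ of item $j$.

Draw $R^0$ from $g_0$ and put $Y_0=\emptyset$. At step $k$, first use (i) to replace $R^{k-1}$ by a vector $\tilde R\ge R^{k-1}$ with density $\tilde g_k$. Raising pointers preserves $(*)$ at stage $k-1$. Set $R^k_{-i}=\tilde R_{-i}$. With probability
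$$g_k(\sigma(\tilde R_i),\tilde R_{-i})/\tilde g_k(\tilde R),$$
which is at most 1 by (ii), set $R^k_i=\sigma(\tilde R_i)$ and $Y_k=Y_{k-1}$. Otherwise, set $Y_k=Y_{k-1}\cup\{f_k\}$ and draw $R^k_i$ from $J$ with density proportional to $g_k(\cdot,\tilde R_{-i})$. In the first case the pointer stays in the same setup, and in the second it lies in the setup just opened. So $(*)$ holds at stage $k$.

The map $\sigma$ is a length-preserving bijection from $(0,\infty)$ onto $(0,\infty)\setminus J$. Hence the first case produces exactly the density $g_k$ on $\{r:r_i\notin J\}$. By the equality of the integrals in (ii), the mass left for the second case at $r_{-i}$ is $\int_Jg_k(r_i,r_{-i})\,dr_i$. Thus the second case is well defined almost surely, and $R^k$ has density $g_k$. With $Y=Y_L$, we obtain
$$\Pr[f_k\in Y]=\Pr[R^k_i\in J]\le\rho y_{f_k}.$$

Open the setups in $Y$ and serve each demand from its cheapest open setup. Consider a positive demand $d^j_t$, with $k$, $B_\tau$ and $b$ as defined before the lemma. If some coordinate of $R^k$ is at most the corresponding coordinate of $b$, then $(*)$ and (O) show that $Y$ meets $B_\tau$. By (iii),
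$$\Pr[Y\cap B_\tau=\emptyset]\le\Big(1-\sum_{f\in B_\tau}y_f\Big)^+\le\frac1{d^j_t}\sum_{f\in F_{jt}\setminus B_\tau}v_{fjt},$$
where the second inequality follows from (2) and (3). For large $\tau$ the right-hand side is zero, so the demand can be served almost surely. Integrating over $\tau\ge0$ gives
$$d^j_t\;\mathbb E\Big[\min_{f\in Y\cap F_{jt}}\gamma_{fjt}\Big]\le\sum_{f\in F_{jt}}\gamma_{fjt}v_{fjt}.$$
Summing over the demands completes the proof. $\square$

### 3.2. A family of densities

Let $\omega$ be a nondecreasing, continuously differentiable function on $[0,1]$ with $\omega(0)=1$ and $W:=\omega(1)>1$. We call $\omega$ an *$m$-profile* if it has the following three properties.

- **(P1)** The function $\psi(r)=\omega(r)-(1-r)\omega'(r)$ is nonnegative and nondecreasing.
- **(P2)** $\prod_i\omega(a_i)=W$ for all $a\in\mathbb R^m_+$ with $|a|=1$.
- **(P3)** $\big(W-\prod_i\omega(b_i)\big)\prod_i(1-b_i)\le(W-1)(1-|b|)$ for all $b\in\mathbb R^m_+$ with $|b|\le1$.

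**Lemma 2.** *If the costs are aligned and $\omega$ is an $m$-profile, then every solution of the LP relaxation has a $W/(W-1)$-rounding.*

**Proof.** For $\alpha\in[0,1]$ and $r\in(0,1]$, define
$$\eta_\alpha(r)=\begin{cases}\psi(r)&\text{if }r\le\alpha,\\ \omega(\alpha)&\text{if }r>\alpha.\end{cases}$$
Since $\psi\le\omega$, (P1) shows that $\eta_\alpha$ is nondecreasing and that $0\le\eta_\alpha\le\omega(\alpha)$. Since $-\psi$ is the derivative of $(1-r)\omega(r)$,
$$\int_\beta^1\eta_\alpha(r)\,dr=(1-\beta)\,\omega(\beta)\qquad\text{for }0\le\beta\le\alpha.\tag{8}$$
In particular, $\eta_\alpha$ has integral 1. For $a\in\mathbb R^m_+$ with $|a|\le1$, let
$$g(r;a)=\frac{W-\prod_i\eta_{a_i}(r_i)}{W-1},\qquad r\in(0,1]^m.\tag{9}$$
By (P2) and the monotonicity of $\omega$, the product in (9) is at most $W$. So $g(\cdot\,;a)$ is a probability density, and it is nonincreasing in each coordinate. Its integral over $r_i$ does not depend on $a_i$. Its $i$th marginal density is $(W-\eta_{a_i})/(W-1)$, which is nonincreasing and at most $W/(W-1)$.

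At stage $k$, form the *common stack* by laying the present setups of all items end to end in the order $\prec$. Let $a^k_i$ be the length that item $i$ occupies within $(0,1]$ in the common stack. Then $|a^k|=1$. The point at height $r$ of stack $i$ has height at most 1 in the common stack if and only if $r\le a^k_i$. We apply Lemma 1 with $g_k=g(\cdot\,;a^k)$.

Let $f_k$ belong to item $i$, and write $a=a^{k-1}$ and $a'=a^k$. Inserting $f_k$ lowers no point of the common stack, so a point above height 1 stays above height 1. Together with $|a|=|a'|$, this gives
$$a'_j\le a_j\ \text{ for }j\ne i,\qquad a'_i\ge a_i,\qquad r>a_i\ \Rightarrow\ \sigma(r)>a'_i.\tag{10}$$
Let $\tilde a_i=a_i$ and $\tilde a_j=a'_j$ for $j\ne i$, and put $\tilde g_k=g(\cdot\,;\tilde a)$. We check the three conditions of Lemma 1.

i. We pass from $a$ to $\tilde a$ by lowering one coordinate at a time. Consider lowering $a_j$ to $a'_j$, and fix $r_{-j}$. As functions of $r_j$, the old and new densities have the same integral and agree on $(0,a'_j]$. On $(a'_j,1]$, the old one is nonincreasing and the new one is constant. Hence the old conditional distribution function of the $j$th coordinate is everywhere at least the new one. Moving this coordinate to the same quantile of the new conditional distribution does not decrease it, and it produces the new joint density.

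ii. The two integrals are equal because $\tilde a$ and $a'$ differ only in coordinate $i$. For the inequality, it suffices to show that $\eta_{a'_i}(\sigma(r))\ge\eta_{a_i}(r)$ whenever $\sigma(r)\le1$. If $r\le a_i$, then $\eta_{a'_i}(\sigma(r))\ge\eta_{a'_i}(r)=\psi(r)=\eta_{a_i}(r)$. If $r>a_i$, then (10) gives $\eta_{a'_i}(\sigma(r))=\omega(a'_i)\ge\omega(a_i)=\eta_{a_i}(r)$.

iii. Suppose that $b$ comes from a demand for an item $j<m$. Then only $b_j$ can be nonzero. The $j$th marginal density is nonincreasing on $(0,1]$, so $G_k(b)\le(1-b_j)^+$.

Suppose now that $b$ comes from a demand for item $m$. The costs are aligned, so by (O) the setups of $B_\tau$ fill an initial segment of the common stack. If $|b|\le1$, then $b\le a^k$, and (8) and (P3) give
$$G_k(b)=\frac{\big(W-\prod_j\omega(b_j)\big)\prod_j(1-b_j)}{W-1}\le1-|b|.$$
If $|b|>1$, then $b\ge a^k$. The same formula applied to $a^k$ gives $G_k(b)\le G_k(a^k)=0$. $\square$

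### 3.3. The exact gap for two items

**Theorem 1.** *For 2ULS with aligned costs, every solution of the LP relaxation has a $\frac43$-rounding. In particular, if $(v,y)$ is an optimal LP solution, then*
$$z\le z_{LP}+\sum_{f\in F}q_f\min\{y_f/3,\ 1-y_f\}\le\tfrac43z_{LP}.\tag{11}$$
*For every $n\ge3$, the worst-case gap of the $n$-period instances with aligned costs is exactly $4/3$.*

**Proof.** We show that
$$\omega(r)=\begin{cases}1/(1-r)&\text{if }r\le1/2,\\4r&\text{if }r\ge1/2\end{cases}$$
is a 2-profile with $W=4$. Both pieces have value 2 and derivative 4 at $r=1/2$. We have $\psi(r)=(8r-4)^+$, so (P1) holds. For $\alpha\le1/2$ we have $\omega(\alpha)\omega(1-\alpha)=4$, so (P2) holds.

If $b_1,b_2\le1/2$, the left-hand side of (P3) equals
$$4(1-b_1)(1-b_2)-1=3(1-|b|)-(|b|-4b_1b_2).$$
This is at most $3(1-|b|)$ because $4b_1b_2\le|b|^2\le|b|$. If $b_1>1/2$, then $b_2<1/2$, and the left-hand side equals $4(1-b_1)(1-|b|)\le2(1-|b|)$. The case $b_2>1/2$ is symmetric.

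Lemma 2 now gives the rounding, and (7) gives (11). Example 1 gives the matching lower bound. $\square$

For this profile and $a=(\frac12,\frac12)$, the density (9) is uniform on the unit square with its upper right quarter removed. The factor $4/3$ is the reciprocal of the area of this region.

We next restate Theorem 1 without reference to costs. The passage from a bound for all objectives to a containment is a standard separation argument (see [4,8]).

**Theorem 2.** *Let $m=2$ and let all demands be positive. If $(x,y)\in Q$ and $\hat y_f=\min\{1,\frac43y_f\}$ for all $f\in F$, then $(x,\hat y)\in P$. For every $n\ge3$ and every $\rho\in[1,\frac43)$, there are positive demands for which this fails with $\rho$ in place of $\frac43$.*

**Proof.** Opening an additional setup keeps a plan feasible. Hence $P$ is closed under increasing coordinates of $y$ up to 1. Suppose that $(x,\hat y)\notin P$. Then $(x,\hat y)$ is not in the polyhedron $P+(\{0\}\times\mathbb R^{2n}_+)$ either. So there are vectors $\alpha$ and $\beta\ge0$ with
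$$\alpha x+\beta\hat y<\min\{\alpha x'+\beta y':(x',y')\in P\}.$$
Total production is constant on $Q$, so we may add a constant to all entries of $\alpha$ and assume that $\alpha\ge0$.

Consider the instance with production costs $\alpha$, setup costs $\beta$, and zero holding and substitution costs. Its costs are aligned, and its optimal value $z$ is the right-hand side above. The point $(x,y)$ comes from an LP solution $(v,y)$ with $C(v)=\alpha x$. Theorem 1 and (7) give $z\le\alpha x+\beta\hat y$, a contradiction.

If the statement held with $\rho$ for the demands of Example 1, that instance would satisfy $z\le\rho z_{LP}$. For $\rho<4/3$, this is false when $N$ is large. $\square$

**Corollary 1.** *If $\alpha x+\beta y\ge\alpha_0$ is valid for $P$ and $\beta\ge0$, then $\alpha x+\frac43\beta y\ge\alpha_0$ is valid for $Q$.*

By [14, Theorem 4(i)], every nontrivial facet of $P$ can be written with $\beta\ge0$. Each such inequality therefore follows from (6) and the basic constraints once its setup coefficients are increased by one third.

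Theorem 2 also applies when *2ULS* is part of a larger model, provided that the additional constraints do not involve its setup variables and the setup costs are nonnegative. Since $x$ is left unchanged, replacing $Q$ by $P$ in that model raises the LP bound by at most one third of the setup cost of the LP solution.

### 3.4. Several high quality items

Let $\Gamma_m$ be the worst-case gap of the $m$-item instances with aligned costs, over all horizons.

**Theorem 3.** *For every $m\ge2$ and aligned costs, every solution of the LP relaxation has an $e/(e-1)$-rounding. Moreover,*
$$\frac1{1-(1-1/m)^m}\le\Gamma_m\le\frac e{e-1}.$$
*Hence $\sup_m\Gamma_m=e/(e-1)$.*

**Proof.** Take $\omega(r)=e^r$, so that $W=e$ and $\psi(r)=re^r$. Properties (P1) and (P2) are immediate. Since $1-b_i\le e^{-b_i}$, the left-hand side of (P3) is at most
$$(e-e^{|b|})e^{-|b|}=e^{1-|b|}-1\le(e-1)(1-|b|),$$
where the last step uses convexity. Lemma 2 gives the rounding and the upper bound.

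For the lower bound, take the complete $m$-ary tree with levels $0,\dots,m-1$, and let $n$ be its number of nodes. Call the $m$ children of a node a *family*. Run a depth-first search, and let $t(w),\ell(w)\in\{1,\dots,n\}$ be the ranks of node $w$ in the orders of entry and exit, respectively. Identify the root with the setup $(m,1)$, and a node $w$ at level $k\ge1$ with the setup $(k,t(w))$.

Let $N\ge m^{m-1}$. A node $w$ at level $k$ has setup cost $(m-1)^{m-1-k}$ and unit production cost $N^{-2\ell(w)}$. Every other setup has setup cost 0 and unit production cost 1. Holding and substitution costs are zero. The positive demands are the following.

- For each leaf $w$, we set $d^m_{t(w)}=N^{2\ell(w)-1}$.
- For each family $w_1,\dots,w_m$ at level $k$, listed in order of entry, we set $d^k_{t(w_m)}=N^{2\ell(w_1)-1}$.

Serving a whole demand from one setup costs either at most $1/N$, in which case we call the setup *cheap* for the demand, or at least $N$. The cheap setups for the demand of a leaf $w$ are the nodes entered no later and exited no earlier than $w$. They form the path from the root to $w$. The cheap setups for the demand of a family are the nodes of its level entered no later than $w_m$ and exited no earlier than $w_1$. They form the family itself.

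Thus every positive demand has $m$ cheap setups, and there are at most $2n$ such demands. Give each node weight $1/m$ and split each demand equally among its cheap setups. This yields
$$z_{LP}\le\frac1m\sum_{k=0}^{m-1}m^k(m-1)^{m-1-k}+\frac{2n}N=\frac{m^m-(m-1)^m}m+\frac{2n}N.$$

We claim that $z\ge m^{m-1}$. Take an optimal plan that serves each demand from one setup. If one of these setups is not cheap for its demand, then $z\ge N$ and we are done. Otherwise the open nodes meet every family and every root-to-leaf path. Mark one open node in each family. The marked nodes have total setup cost
$$\sum_{k=1}^{m-1}m^{k-1}(m-1)^{m-1-k}=m^{m-1}-(m-1)^{m-1}.$$
Exactly $(m-1)^{m-1}$ root-to-leaf paths avoid the marked nodes, and each of them contains an open unmarked node. A node at level $k$ lies on at most $(m-1)^{m-1-k}$ of these paths, and this number is its setup cost. So the open unmarked nodes cost at least $(m-1)^{m-1}$, which proves the claim. Letting $N\to\infty$ gives the lower bound on $\Gamma_m$. $\square$

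## 4. Arbitrary holding and substitution costs

We return to two items. Without alignment, demands in different periods may compare a setup of item 1 with a setup of item 2 differently, so there is no common stack. The next theorem shows that the gap can then exceed $4/3$, but stays below the factor 2 given by splitting.

**Theorem 4.** *For 2ULS with arbitrary nonnegative costs, every solution of the LP relaxation has a $(1+1/\sqrt2)$-rounding. The worst-case gap over all horizons is at most $1+1/\sqrt2$ and at least $3/2$. The lower bound holds even with zero production and substitution costs.*

**Proof.** Let
$$\Omega=\{r\in(0,1/\sqrt2]^2:r_1+r_2\le1\}.$$
This pentagon has area $\frac12-\frac12(\sqrt2-1)^2=\sqrt2-1$. Let $g$ be the uniform density on $\Omega$. Its marginal densities are at most $(1/\sqrt2)/(\sqrt2-1)=1+1/\sqrt2$.

We apply Lemma 1 with $g_k=\tilde g_k=g$ for all $k$. Condition (i) is trivial, and (ii) holds because $g$ is nonincreasing in each coordinate. For the same reason, the function $G=G_k$ is convex in each coordinate on $\mathbb R^2_+$. It satisfies $G(0,0)=1$ and vanishes when $|b|\ge1$. So for $|b|<1$,
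$$G(b_1,b_2)\le\Big(1-\frac{b_1}{1-b_2}\Big)G(0,b_2)\le\Big(1-\frac{b_1}{1-b_2}\Big)(1-b_2)=1-|b|.$$
Thus (iii) holds for every $b\ge0$, and the upper bound follows.

For the lower bound, let $N\ge K\ge2$ and $n=2K$. For $k=1,\dots,K$, let $i(k)=1$ if $k$ is odd and $i(k)=2$ if $k$ is even. *Pair* $k$ consists of the setups $u_k=(i(k),2k-1)$ and $w_k=(i(k),2k)$. These setups cost 1, and all others cost $N$. The production and substitution costs are zero. The nonzero holding costs are
$$h^{i(k)}_{2k-1}=N^{2k}\quad(1\le k\le K),\qquad h^{i(k)}_{2k-2}=N^{2K+2}\quad(2\le k\le K),$$
and the nonzero demands are
$$d^2_{2k-1}=N^{-2k-1},\qquad d^2_{2k}=N^{-2k+1}\qquad(2\le k\le K).$$

Consider the two demands with index $k$. Stock from a pair $k'\le k-2$ incurs the holding cost $N^{2K+2}$ at the end of period $2k'+2$. Serving either demand from such a pair therefore costs at least $N$. From pair $k-1$ the unit cost is at most $N^{2k-2}$, so serving either demand costs at most $1/N$. Serving $d^2_{2k-1}$ from $u_k$, or $d^2_{2k}$ from $w_k$, costs nothing. Serving $d^2_{2k}$ from $u_k$ costs $N$.

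Among the setups in the pairs, those that serve the two demands at cost at most $1/N$ are thus
$$\{u_{k-1},w_{k-1},u_k\}\qquad\text{and}\qquad\{u_{k-1},w_{k-1},w_k\},\tag{12}$$
respectively. Giving weight $1/3$ to every setup in a pair yields $z_{LP}\le2K/3+2K/N$.

If $z<N$, an optimal plan that serves each demand from one setup must open a setup in each set (12). So if it opens no setup of pair $k-1$, it opens both setups of pair $k$. It therefore opens at least $K-1$ setups. Since $N\ge K$, we have $z\ge K-1$ in every case. Letting $N\to\infty$ and then $K\to\infty$ gives the lower bound $3/2$. $\square$

## 5. Concluding remarks

We have determined the worst-case strength of the $(l_1,l_2,S^1,S^2)$-inequalities relative to the *2ULS polytope*. All remaining facets together can force the setup variables up by a factor of at most $4/3$, and no horizon is worse than three periods.

Two constants remain undetermined. The first is the worst-case gap for two items with arbitrary costs, which Theorem 4 places in $[3/2,\,1+1/\sqrt2]$. The upper bound uses only the order of the costs within each item, so an argument that uses their values may improve it. The second is $\Gamma_m$ for fixed $m\ge3$. The lower bound of Theorem 3 is exact for $m=2$ and in the limit, and it would be interesting to know whether $\Gamma_3=27/19$.

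Other substitution structures may also be studied. If each item can substitute every item of lower quality, there is one common stack for each quality level. Lemma 1 extends to this setting, but a sharp bound would require densities that follow all of these stacks at once.
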